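\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\tF}{\tilde{F}_{\mathcal{S}}}
\newcommand{\tG}{\tilde{G}_{\mathcal{S}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dmu}{\,\mathrm{d}\mu}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}

\title{Monte Carlo Bregman generators: A proof by chords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture family gets its dually flat geometry from the negative entropy, and an exponential family gets it from the cumulant function.
A theorem of Nielsen and Hadjeres states that the importance sampling estimates of these two functions are almost surely Bregman generators.
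We derive both halves of the theorem from one short lemma, without computing a derivative.
The only inequalities used are the strict convexity of $u\log u$ and of $e^u$.
The mixture generator is a sum of scalar convex functions of affine forms, and the graph of the exponential generator is a level set of such a sum in one more variable.
For families of order $D$, the proof gives the optimal sample sizes $D$ and $D+1$.
We also apply it to Ising models, which the original assumptions exclude.
\end{abstract}

\noindent{\bf Keywords}: Monte Carlo information geometry, Bregman generator, Mixture family, Exponential family, Strict convexity.

\section{Introduction}

The two Monte Carlo generators are defined in \S\ref{sec:gen}.
The known ways of proving their strict convexity, and the ideas that we borrow, are reviewed in \S\ref{sec:prior}.

\subsection{Bregman generators and their Monte Carlo estimates}\label{sec:gen}

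\begin{definition}[Bregman generator]
A real function on an open convex subset of $\R^D$ is called a Bregman generator if it is of class $C^2$ and strictly convex.
\end{definition}

Such functions are the input of Bregman clustering~\cite{Banerjee} and serve as the potentials of dually flat spaces~\cite{Amari}.
Those that come from statistics are defined by integrals over a measure space $(\calX,\mu)$, and are often intractable.
Nielsen and Hadjeres~\cite{NH} replace the integral by a sum over one sample, which is then used for all values of the parameter.

Throughout, $q$ is a positive probability density on $\calX$, and $Q=q\mu$.
The sample $\calS=(x_1,\ldots,x_n)$ consists of $n\geq 1$ independent draws from $Q$, with importance weights
\[
w_i:=\frac{1}{n\,q(x_i)}>0.
\]
All functions on $\calX$ are finite-valued and measurable.

\subsubsection{Mixture families}

Let $p_0,\ldots,p_D$ be probability densities, positive on their common support $\calX$.
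For $\eta$ in the open simplex $H:=\{\eta\in\R^D : \eta_j>0,\ \sum_j\eta_j<1\}$, put
\[
m(x;\eta):=p_0(x)+\sum_{j=1}^D\eta_j\,(p_j(x)-p_0(x))>0.
\]
The negative entropy $\int m\log m\dmu$ is estimated by
\begin{equation}\label{eq:G}
\tG(\eta):=\sum_{i=1}^n w_i\, m(x_i;\eta)\log m(x_i;\eta),\qquad \eta\in H.
\end{equation}

\subsubsection{Exponential families}

Let $t:\calX\to\R^D$ be a sufficient statistic and $k:\calX\to\R$ a carrier term.
The cumulant function $\log\int\exp(\inner{t}{\theta}+k)\dmu$ is estimated by
\begin{equation}\label{eq:F}
\tF(\theta):=\log\sum_{i=1}^n w_i\exp\bigl(\inner{t(x_i)}{\theta}+k(x_i)\bigr),\qquad\theta\in\R^D.
\end{equation}
In~\cite{NH} this function is written $\tF^\dagger$, and an affine function of $\theta$ is subtracted from it.
The subtraction has no effect on smoothness, strict convexity or the Hessian.

\subsection{Routes to strict convexity}\label{sec:prior}

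The main result of~\cite{NH} (Theorems~2 and~4 there, Theorems~\ref{thm:MF} and~\ref{thm:EF} below) is that $\tG$ and $\tF$ are almost surely Bregman generators.
It is obtained there from two separate Hessian computations.
The Hessian of $\tG$ is a sum of rank-one matrices.
The Hessian of $\tF$ is a quotient, whose numerator is split in two and rearranged as a sum over pairs of sample points.
The probabilistic step, that these matrices almost surely have full rank, is not written out, and the sample size is left unspecified in the exponential case.

The shortest alternative that we know is assembled from classical results.
The function $\tF$, familiar from Monte Carlo maximum likelihood~\cite{GT}, is the cumulant function of a finitely supported measure.
It is therefore strictly convex when the points $t(x_i)$ lie in no affine hyperplane, either by H\"older's inequality and its equality case or by the covariance formula for the Hessian~\cite{BN,Brown}.
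Eaton and Perlman~\cite{EP} determined when random points almost surely have this property.
The mixture case then takes its own convexity argument, with linear hyperplanes in place of affine ones.

In the proof given here, the argument needed for mixtures also settles exponential families.
One extra variable removes the logarithm from Eq.~\ref{eq:F} and, at the same time, turns affine hyperplanes into linear ones.
No property of cumulant functions, of log-sum-exp or of covariance matrices has to be proved or quoted; see Table~\ref{tab:routes}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||l|l|l|}\hline
Route & Mixture family & Exponential family & Probabilistic step\\ \hline\hline
Original~\cite{NH} & Hessian & Hessian, sum over pairs & not written out\\ \hline
Classical results & Hessian or termwise & H\"older with equality case, & linear and affine\\
 & convexity & or covariance formula & independence\\ \hline
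This note & Lemma~\ref{lem:sum}, $d=D$ & Lemma~\ref{lem:sum}, $d=D+1$ & proved in Lemma~\ref{lem:sum}\\ \hline
\end{tabular}
\caption{What each proof uses.\label{tab:routes}}
\end{table}

The individual ideas are known, and we claim only their combination into a single proof.
The leave-one-out step in Lemma~\ref{lem:sum} is the one used by Dykstra~\cite{Dykstra} for Gaussian samples; see also~\cite{EP}, and~\cite{DSV} for an argument by induction on determinants.
Treating the log-normalizer as a free variable is the idea of the Poisson transform~\cite{Baker,BC}.
Writing the epigraph of log-sum-exp as a sublevel set of a sum of exponentials is standard in conic optimization~\cite{Mosek}.
The same normalization underlies the usual proof of H\"older's inequality, and the convexity of the normalizer of a deformed exponential family~\cite{VC}.

\subsection{Paper organization}

Mixture families are treated in \S\ref{sec:MF} and exponential families in \S\ref{sec:EF}.
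Each section opens with an illustration in order one, and the whole proof is contained in \S\ref{sec:MFD} and \S\ref{sec:EFD}.
Discrete supports are the subject of \S\ref{sec:discrete}, and \S\ref{sec:concl} concludes.
Appendix~\ref{sec:app} adds that the Hessians are positive definite and that the hypotheses cannot be weakened.

\section{Monte Carlo generators of mixture families}\label{sec:MF}

\subsection{The order-$1$ case}

When $D=1$, the $i$-th term of Eq.~\ref{eq:G} is a positive multiple of $u\log u$, where $u$ is an affine function of $\eta$ with slope $p_1(x_i)-p_0(x_i)$.
A single nonzero slope makes the sum strictly convex.
When $D\geq2$, each term is constant in some directions, and the sample must supply a nonconstant term for every direction at once.

\subsection{The general order-$D$ case}\label{sec:MFD}

Let $a:\calX\to\R^d$ and $b:\calX\to\R$, and let $U\subseteq\R^d$ be convex.
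Let $\phi$ be strictly convex on an interval that contains $\inner{a(x)}{z}+b(x)$ for all $x\in\calX$ and $z\in U$.
Define
\begin{equation}\label{eq:Phi}
\Phi(z):=\sum_{i=1}^n w_i\,\phi\bigl(\inner{a(x_i)}{z}+b(x_i)\bigr),\qquad z\in U.
\end{equation}

\begin{lemma}[Random sums of scalar convex functions]\label{lem:sum}
The function $\Phi$ is convex for every sample.
It is almost surely strictly convex if $n\geq d$ and
\begin{equation}\label{eq:H}
Q\{x:\inner{a(x)}{v}=0\}=0\quad\text{for every } v\in\R^d\setminus\{0\}.
\end{equation}
\end{lemma}

\begin{proof}
On the segment between two points $z\neq z'$ of $U$, the $i$-th term of $\Phi$ is convex, and it is strictly convex unless $\inner{a(x_i)}{z-z'}=0$.
Hence $\Phi$ is convex, and it is strictly convex on the event
\begin{equation}\label{eq:span}
\operatorname{span}\{a(x_1),\ldots,a(x_n)\}=\R^d.
\end{equation}

If this event fails, one of $a(x_1),\ldots,a(x_d)$ lies in the span of the other $d-1$.
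Once those $d-1$ vectors are fixed, their span is orthogonal to some $v\neq0$.
The remaining vector is independent of them, so by Eq.~\ref{eq:H} it falls in their span with probability zero.
By Fubini's theorem,\footnote{All these events are conditions on ranks of matrices with measurable entries, so they are measurable. The vector $v$ serves only to show that each section is null, and need not be chosen measurably. For $d=1$, the span of the empty family is $\{0\}$.} each of the $d$ possibilities is a null event.
\end{proof}

The hypothesis of~\cite{NH} for mixtures is that the components stay affinely independent on every set of positive $Q$-measure. It can be written as follows.

\begin{assumption}[AMF]
For every $\lambda\in\R^D\setminus\{0\}$, we have $Q\{x:\sum_{j=1}^D\lambda_j(p_j(x)-p_0(x))=0\}=0$.
\end{assumption}

\begin{theorem}[The mixture estimate is a Bregman generator]\label{thm:MF}
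For every sample, $\tG$ is convex and $C^\infty$ on $H$.
If AMF holds and $n\geq D$, it is almost surely strictly convex.
\end{theorem}

\begin{proof}
Smoothness follows from $m(x_i;\eta)>0$.
Apply Lemma~\ref{lem:sum} on $U=H$ with $\phi(u)=u\log u$, $a=(p_j-p_0)_{j=1}^D$ and $b=p_0$.
Then $\Phi=\tG$, and Eq.~\ref{eq:H} is AMF.
\end{proof}

\section{Monte Carlo generators of exponential families}\label{sec:EF}

\subsection{The order-$1$ case}

The simplest non-affine function of the form of Eq.~\ref{eq:F} is $\log(1+e^\theta)$.
Its graph in the $(\theta,s)$-plane is the curve
\[
e^{-s}+e^{\theta-s}=1.
\]
The left-hand side is a strictly convex sum of the form of Eq.~\ref{eq:Phi}.
It is thus less than $1$ inside every chord of the curve, which says that the chord passes strictly above the graph.
The general case is identical.

\subsection{The general order-$D$ case}\label{sec:EFD}

We again use the hypothesis of~\cite{NH}.

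\begin{assumption}[AEF]
For every $\lambda\in\R^D\setminus\{0\}$ and $c\in\R$, we have $Q\{x:\inner{t(x)}{\lambda}=c\}=0$.
\end{assumption}

\begin{theorem}[The exponential estimate is a Bregman generator]\label{thm:EF}
For every sample, $\tF$ is convex and $C^\infty$ on $\R^D$.
If AEF holds and $n\geq D+1$, it is almost surely strictly convex.
\end{theorem}

\begin{proof}
The function $\tF$ is the logarithm of a positive smooth function, so it is smooth.
Apply Lemma~\ref{lem:sum} on $U=\R^{D+1}$ with $\phi=\exp$, $a=(t,-1)$ and $b=k$, which gives
\begin{equation}\label{eq:lift}
\Phi(\theta,s)=\exp\bigl(\tF(\theta)-s\bigr).
\end{equation}
For $v=(\lambda,c)\neq0$, the set in Eq.~\ref{eq:H} is $\{x:\inner{t(x)}{\lambda}=c\}$.
It is empty if $\lambda=0$, and null under AEF otherwise.

Now $\Phi=1$ on the graph of $\tF$, so $\Phi\leq1$ on its chords.
That is, for $\theta\neq\theta'$ and $0<\alpha<1$,
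\[
\exp\Bigl(\tF\bigl(\alpha\theta+(1-\alpha)\theta'\bigr)-\alpha\tF(\theta)-(1-\alpha)\tF(\theta')\Bigr)\leq1,
\]
with strict inequality whenever $\Phi$ is strictly convex.
Taking logarithms finishes the proof.
\end{proof}

The bound $n\geq D+1$ is not stated in~\cite{NH}, but the conclusion is false without it (Property~\ref{prop:sharp}).

\section{Application to discrete supports}\label{sec:discrete}

AEF fails as soon as some point has positive probability, so Theorem~\ref{thm:EF} says nothing about strict convexity for discrete models.
Its proof still applies if we leave out $n-d+1$ points instead of one.
From now on, $d$, $a$ and $\Phi$ are those chosen in the proof of Theorem~\ref{thm:MF} or Theorem~\ref{thm:EF}, according to the family.

\begin{property}[Failure probability without AMF or AEF]
Let $\rho:=\sup_{v\neq0}Q\{x:\inner{a(x)}{v}=0\}$ and $n\geq d$.
The Monte Carlo estimate is a Bregman generator with probability at least $1-\binom{n}{d-1}\rho^{\,n-d+1}$.
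\end{property}

\begin{proof}
The proofs above give strict convexity whenever Eq.~\ref{eq:span} holds.
If it fails, some $d-1$ of the vectors $a(x_i)$ have all the others in their span.
For each choice of $d-1$ indices, fix the corresponding sample points.
The other $n-d+1$ vectors then fall in that span independently, each with probability at most $\rho$.
Sum over the choices.
\end{proof}

This is the counting argument of sample compression~\cite{LW}.
As an example, take the Ising model on a simple graph $(V,E)$, with $Q$ uniform on the configurations $\sigma\in\{0,1\}^V$.
The statistic $t$ lists the $D=|V|+|E|$ monomials $\sigma_j$ ($j\in V$) and $\sigma_j\sigma_l$ ($jl\in E$).
For $v\neq0$, the function $\inner{a(\sigma)}{v}$ is a nonzero multilinear polynomial of some degree $r\leq2$.
As in the classical distance bound for Reed--Muller codes, choose a monomial of degree $r$ that occurs in it, and fix the variables outside this monomial in any way.
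The monomial keeps its coefficient, so the polynomial is nonzero on at least one of the $2^r\leq4$ remaining configurations.
Thus $\rho\leq3/4$, and for $n>D$ the function $\tF$ is a Bregman generator with probability at least $1-\binom{n}{D}(3/4)^{n-D}$.

\section{Conclusion and perspectives}\label{sec:concl}

Both halves of the theorem of Nielsen and Hadjeres follow from Lemma~\ref{lem:sum}: the mixture generator is a function $\Phi$, and the graph of the exponential generator is a level set of one.
Randomness enters only through the spanning condition of Eq.~\ref{eq:span}, which involves neither the parameter nor the weights.
The results therefore hold for any positive weights, such as clipped or self-normalized ones, and one rank computation certifies a given sample on the whole parameter space.
The lemma also allows $u\log u$ to be replaced by any strictly convex $C^2$ function on $(0,\infty)$, which gives Monte Carlo Bregman generators for other entropies of mixtures.

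\appendix
\section{Positive definiteness and sharpness}\label{sec:app}

For the Hessian of a generator to be a Riemannian metric, it must be positive definite.
This holds on the same event as strict convexity.

\begin{property}[The spanning condition is exact]\label{prop:sharp}
For either family and any sample, the following are equivalent:
(i) Eq.~\ref{eq:span} holds;
(ii) the Monte Carlo estimate has a positive definite Hessian everywhere;
(iii) it is strictly convex.
Consequently, $\tG$ is almost surely a Bregman generator only if AMF holds and $n\geq D$, and $\tF$ only if AEF holds and $n\geq D+1$.
\end{property}

\begin{proof}
Assume (i). Both choices of $\phi$ have $\phi''>0$, so for $v\neq0$,
\[
v^\top\nabla^2\Phi(z)\,v=\sum_{i=1}^n w_i\,\phi''\bigl(\inner{a(x_i)}{z}+b(x_i)\bigr)\,\inner{a(x_i)}{v}^2>0.
\]
This is (ii) for $\tG$.
For $\tF$, let $y\neq0$ and take $z=(\theta,\tF(\theta))$ and $v=(y,\inner{\nabla\tF(\theta)}{y})$.
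Along the line $z+rv$, the exponent in Eq.~\ref{eq:lift} and its first derivative vanish at $r=0$.
Hence $y^\top\nabla^2\tF(\theta)\,y=v^\top\nabla^2\Phi(z)\,v>0$.

Clearly (ii) implies (iii).
If (i) fails, some $v\neq0$ is orthogonal to every $a(x_i)$, and $\Phi$ is constant in the direction $v$.
For $\tG=\Phi$ this rules out (iii).
For $\tF$, write $v=(y,c)$.
Eq.~\ref{eq:lift} gives $\tF(\theta+ry)=\tF(\theta)+rc$ for all $r$, which forces $y\neq0$ and again rules out (iii).

Finally, (i) always fails when $n<d$.
If AMF or AEF fails, then a set in Eq.~\ref{eq:H} has measure $\varepsilon>0$.
The whole sample lies in this set with probability $\varepsilon^n>0$, and (i) then fails.
\end{proof}

\end{document}
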